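# The distribution of realized heritability in the polygenic model

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $m$ iid centered effects of variance $h^2/m$, the realized heritability $\beta^T\Sigma\beta$ converges to $h^2$ in $L_2$ exactly when the predictors are weakly correlated and $m\mathrm E\beta_1^4\to0$. This paper determines its asymptotic distribution. An explicit approximation is valid in Kolmogorov distance, uniformly over all correlation matrices, if and only if the effects satisfy Lindeberg's condition and are not essentially of constant magnitude. All unnormalized limit laws are identified. Under Lindeberg's condition, so are all limit laws at scales of larger order than $1/m$. With weak correlation and bounded eighth moments of the predictors in addition, the difference between sample and population heritability is asymptotically normal.

## 1 Introduction

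Motivation:

- The fraction of variance explained (FVE), or heritability, can be averaged over the effects ($h^2$) or evaluated at the realized effects, in the population ($h^2_{pop}$) or in the sample ($h^2_{sample}$).
- The starting point is Theorem 1 of a working manuscript on LDSC regression and GWASH, called *the source* below. A later form is Theorem 1 of Azriel et al. (2025). Part 2 states that $h^2_{pop}\to h^2$ in $L_2$ iff $\mathrm{tr}(\Sigma^2)/m^2\to0$ and $m\mathrm E\beta_1^4\to0$.
- That result gives neither the distribution of the gap nor the limits that arise when a condition fails.
- Part 1, the identity $h^2_{sample}=h^2$, is not exact when the effects are independent of the predictors (Section 2).

Earlier work:

- Invariance principles for quadratic forms (Rotar', 1979; Götze and Tikhomirov, 2002; Mossel et al., 2010) need the influence of each coordinate to be small relative to the tails of the standardized variables. For sparse effects this can fail under both conditions of the source (Section 3). De Jong (1987) and Dicker and Erdogdu (2017) give normal approximations.
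- Limit laws have been classified for variables with a fixed law (Bhattacharya et al., 2024; Herry et al., 2024), and for sparse Bernoulli variables with 0–1 coefficients (Bhattacharya et al., 2021). Here the effect law and $\Sigma$ may both change arbitrarily with $m$.
- For permuted quadratic forms there are normal approximations (Barbour and Chen, 2005; Liu et al., 2026) and tail bounds (Zou et al., 2026). The Gaussian vector in Theorem 1 below is that of Chatterjee (2006).

Summary of contributions:

- For fixed effects in random order, a dimension-free approximation of the law of $h^2_{pop}$, with a converse (Theorem 1).
- For iid centered effects with finite variance, a finite-sample Kolmogorov bound for every $\Sigma$, and necessary and sufficient conditions for the approximation to hold uniformly in $\Sigma$ (Theorem 2). This is the main result. It needs neither weak correlation nor fourth moments.
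- For the same effects, all limit laws of $h^2_{pop}$. Under Lindeberg's condition and at scales $\delta\gg1/m$, all normalized limits, with exact criteria for convergence and for normality (Theorem 3).
- A central limit theorem that replaces Part 1 of the source's theorem, under Lindeberg's condition, weak correlation and bounded eighth moments of the predictors (Theorem 4).

The exponents in the finite-sample bounds are not claimed to be optimal. Estimators are not studied.

## 2 Model and definitions of the FVE

Consider $y_i=\vec x_i\beta+\varepsilon_i$, $i=1,\dots,n$. The rows $\vec x_i\in\mathbb R^m$, $m\ge4$, are iid and centered, and their covariance matrix $\Sigma$ has unit diagonal. Let $R$ be their sample correlation matrix, with a constant column counted as uncorrelated with the others.

The effects are independent of the predictors. Except in Theorem 1, they are iid with mean zero and variance $h^2/m$, where $h>0$ is fixed. Limits are taken as $m\to\infty$. The three versions of the FVE are:

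- Expected: $h^2$.
- Realized in the population: $h^2_{pop}=\beta^T\Sigma\beta$.
- Realized in the sample: $h^2_{sample}=\beta^TR\beta$.

Dividing $\beta$ by $h$ divides all three by $h^2$, so **from now on $h=1$**. Put
$$A=\Sigma-I,\qquad q(u)=u^TAu,\qquad \rho=\|A\|_F/m\le1 .$$
Weak correlation means $\rho\to0$. We have $h^2_{pop}=\|\beta\|^2+q(\beta)$, $\mathrm Eq(\beta)^2=2\rho^2$, and
$$\mathrm E(h^2_{pop}-1)^2=m\mathrm E\beta_1^4-1/m+2\rho^2 .$$
This gives Part 2 of the source's theorem. The same identity holds for $R$ given the predictors, so $h^2_{sample}$ is not constant when $R\ne I$.

**Notation.** Let $e=\mathbf 1/\sqrt m$, $P=I-ee^T$, $s=\sum_j\beta_j$ and $N(u)^2=\|u\|^2+(\mathbf 1^Tu)^2$. A bar denotes an average of entries. The variables $Z_0$ and $Z=(Z_1,\dots,Z_m)$ are independent standard normals, independent of everything else. Write $d_W$ for the Wasserstein-1 distance, $d_K$ for the Kolmogorov distance, and $Q(X,\eta)=\sup_x\mathrm P(x\le X\le x+\eta)$. Constants $C$ in the finite-sample bounds are universal. Testing against a ramp function gives
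$$d_K(X,Y)\le Q(Y,\eta)+d_W(X,Y)/\eta. \tag{1}$$

The following known facts are used.

- **(F1)** (Esseen, 1968.) For iid $X_j$, $\;Q(\sum_{j\le m}X_j,\eta)\le C\,[m\mathrm E\min\{1,(X_1-X_2)^2/\eta^2\}]^{-1/2}$.
- **(F2)** (Carbery and Wright, 2001.) If $f$ is a polynomial of degree at most two, then $Q(f(Z),\eta)\le C(\eta/\mathrm{sd}f(Z))^{1/2}$.
- **(F3)** (Chen and Shao, 2001.) For independent centered $X_j$ with total variance one, $d_K(\sum X_j,Z_0)\le C\sum\mathrm E[X_j^2\min(1,|X_j|)]$.
- **(F4)** (Rosenthal, 1970.) For independent centered $X_j$ and $p\ge2$, $\;\mathrm E|\sum X_j|^p\le C_p\{(\sum\mathrm EX_j^2)^{p/2}+\sum\mathrm E|X_j|^p\}$.

For a finite measure $K$ on $\mathbb R$, let $J$ be the centered Lévy process with Brownian variance $K(\{0\})$ and Lévy measure $x^{-2}K(dx)$ off zero. Let $[J]$ be its quadratic variation. Then $\mathrm{Var}J_1=K(\mathbb R)$, and $(J_1,[J]_1)$ has characteristic function $e^\Psi$, where
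$$\Psi(u,w)=\int x^{-2}\big(e^{iux+iwx^2}-1-iux\big)K(dx).$$
The integrand lies in $C_0(\mathbb R)$ and depends continuously on $(u,w)$. So if measures of the form $l\,x^2\mathrm P(\xi\in dx)$ have bounded mass and converge vaguely to $K$, then
$$l\,\mathrm E\big(e^{iu\xi+iw\xi^2}-1-iu\xi\big)\to\Psi(u,w)\quad\text{locally uniformly.} \tag{2}$$

## 3 Approximation of the population FVE

The approximations below are exact when $\Sigma=I$, so assume $\rho>0$. The first theorem does not use independence. After rescaling, it applies to any exchangeable effects, conditionally on their sorted values.

**Theorem 1.** *Let $\beta$ be a uniformly random permutation of a fixed vector $b$ with $N(b)\le1$. Put*
$$h^2_\circ=\|b\|^2+q\big(\bar b\mathbf 1+\|Pb\|\,PZ/\sqrt m\big),\qquad \Lambda(r)=\sum_jb_j^2\min(1,|b_j|/\sqrt r).$$

1. *For every correlation matrix, $d_W(h^2_{pop},h^2_\circ)\le C\rho\,\Lambda(\rho)^{1/3}$.*
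2. *Let $r\to0$ and $mr\to\infty$. Then $\sup_{\Sigma:\rho\le r}d_W(h^2_{pop},h^2_\circ)=o(r)$ iff $\Lambda(r)\to0$.*

The proof uses a perturbation bound.

**Lemma 1.** *If the pairs $(U_j,U'_j)$, $j\le m$, are exchangeable, then*
$$\mathrm E|q(U)-q(U')|\le C\rho\,\mathrm E[N(U-U')N(U+U')].$$

*Proof.* Fix $u$ with $N(u)\le1$, let $\pi$ be a uniform permutation, and expand $q(u_\pi)^2$. The coefficients of the terms with 2, 3 and 4 distinct indices sum respectively to
$$2\|A\|_F^2,\qquad4(\|A\mathbf 1\|^2-\|A\|_F^2),\qquad(\mathbf 1^TA\mathbf 1)^2-4\|A\mathbf 1\|^2+2\|A\|_F^2 .$$
For $k$ distinct indices this sum is $O(m^k\rho^2)$.

The matching moment equals $\{m(m-1)\cdots(m-k+1)\}^{-1}$ times a fixed polynomial in the power sums $\sum_j u_j^p$, $1\le p\le4$. These power sums lie in $[-1,1]$. Hence $\mathrm Eq(u_\pi)^2\le C\rho^2$.

Polarization and scaling give $\mathrm E|u_\pi^TAv_\pi|\le C\rho N(u)N(v)$. Apply an independent $\pi$ to $(U,U')$, and use $q(U)-q(U')=(U-U')^TA(U+U')$. $\square$

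*Proof of Part 1.* Write $\Lambda=\Lambda(\rho)\le1$ and $F(y)=q(\bar b\mathbf 1+Py)$. We must compare $F(b_\pi)$ with $F(\|Pb\|Z/\sqrt m)$. For exchangeable pairs with $\mathrm E\|U\|^2,\mathrm E\|U'\|^2\le1$, Lemma 1 gives
$$\mathrm E|F(U)-F(U')|\le C\rho\,(\mathrm E\|P(U-U')\|^2)^{1/2}. \tag{3}$$

*Truncation.* Let $t_j=b_j1\{|b_j|\le\sqrt\rho\}$ and $c=Pt$. Then
$$\|c\|\le1,\qquad\|Pb-c\|^2\le\Lambda,\qquad\gamma:=\sum|c_j|^3\le8\sum|t_j|^3\le8\sqrt\rho\,\Lambda .$$
By (3), at cost $C\rho\Lambda^{1/2}$ it suffices to compare $F(c_\pi)$ with $F(G)$, where $G=\|c\|Z/\sqrt m$.

*Resampling.* Draw $Y_1,\dots,Y_m$ with replacement from the entries of $c$. Sort $c$ and $Y$, and apply the same independent uniform permutation to both. This is the monotone coupling; see Bobkov and Ledoux (2019).

Let $n_c(z)$ count the entries of $c$ above $z$ if $z>0$, and below $z$ if $z<0$. The corresponding count $n_Y(z)$ is binomial with mean $n_c(z)$. Also $n_c(z)\le\gamma/|z|^3$, so $n_c$ vanishes for $|z|>\gamma^{1/3}$. Since $(x-y)^2\le4\left|\int_x^y|z|\,dz\right|$,
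$$\mathrm E\|c_\pi-Y\|^2\le4\int|z|\,\mathrm E|n_Y(z)-n_c(z)|\,dz\le4\int|z|\sqrt{n_c(z)}\,dz\le16\gamma^{2/3}.$$
By (3), replacing $c_\pi$ by $Y$ costs $C\rho\gamma^{1/3}\le C\rho\Lambda^{1/3}$. The coordinates of $Y$ and $G$ are centered, with variance $\sigma^2=\|c\|^2/m$ and third absolute moment at most $2\gamma/m$.

*The diagonal.* We have $F(y)=\text{const}+2w^Ty+y^TMy$, with $M=PAP$ and $w=\bar bPA\mathbf 1$. Since $M_{jj}=-2(A\mathbf 1)_j/m+\mathbf 1^TA\mathbf 1/m^2$, it follows that $\sum M_{jj}^2\le Cm\rho^2$. Let
$$F_0(y)=F(y)-\sum_j M_{jj}(y_j^2-\sigma^2).$$
At both $Y$ and $G$, the $L_2$ norm of $F-F_0$ is at most $C\rho(\sum c_j^4)^{1/2}\le C\rho\gamma^{2/3}\le C\rho\Lambda^{1/3}$.

*Replacement.* The function $F_0$ is affine in $y_j$, with slope $D_j=2w_j+2\sum_{k\ne j}M_{jk}y_k$. Because $\Sigma^2\preceq\lambda_{\max}(\Sigma)\Sigma$ and $\Sigma_{jj}=1$,
$$\sum_kA_{jk}^2=(\Sigma^2)_{jj}-1\le\lambda_{\max}(\Sigma)-1\le m\rho. \tag{4}$$
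Let $\sqrt m\,r_j$ be the norm of column $j$ of $AP$. Then $r_j\le2\sqrt\rho$ by (4), and $\sum r_j^2\le m\rho^2$. Moreover $|w_j|\le r_j$, $\sum_kM_{jk}^2\le mr_j^2$ and $|M_{jk}|\le4$.

Take $Y$ and $G$ independent. At any vector that takes some coordinates from $Y$ and the rest from $G$, (F4) gives
$$\mathrm E|D_j|^3\le C(r_j^3+\gamma r_j^2)\le C\sqrt\rho\,r_j^2 .$$
Replace $Y_j$ by $G_j$ one at a time, as in Rotar' (1979). The Taylor terms of order at most two cancel, so
$$|\mathrm E\phi(F_0(Y))-\mathrm E\phi(F_0(G))|\le C\|\phi'''\|_\infty\frac\gamma m\sqrt\rho\sum_jr_j^2\le C\|\phi'''\|_\infty\,\rho^3\Lambda .$$
Convolving a 1-Lipschitz function with a centered normal density of standard deviation $\eta$ changes it by at most $\eta$. Its third derivative is then at most $C/\eta^2$. Take $\eta=\rho\Lambda^{1/3}$.

*Proof of Part 2.* Sufficiency follows from Part 1, since $\rho^3\Lambda(\rho)$ is nondecreasing.

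For necessity, pass to a subsequence on which $\|b\|^2\to\sigma^2$ and $\sum_jb_j^2\delta_{b_j/\sqrt r}\to K$ vaguely. It suffices to show that $K=\sigma^2\delta_0$.

Let $l=2\lfloor mr/2\rfloor$. Let $a$ have $l/2$ entries $1$, $l/2$ entries $-1$, and zeros elsewhere. Take $\Sigma_{jk}=a_ja_k$ for $j\ne k$. Then $\rho\le r$ and $q(u)=(a^Tu)^2-\sum a_j^2u_j^2$, so
$$(h^2_\circ-\|b\|^2)/r\Rightarrow\sigma^2(Z_0^2-1).$$

As in Hájek (1960), the $l$ relevant effects may be drawn with replacement. To see this, draw $l$ indices with replacement, replace each repeat by a uniform unused index, and shuffle the pairs. A given pair differs with probability at most $r$, and on that event each of its indices is uniform. The differences $d_j$ of the effects therefore satisfy $l\mathrm Ed_1^2\le4r^2$. Exchangeability and $\sum a_j=0$ give $\mathrm E(\sum a_jd_j)^2\le8r^2$. The two sums of squares differ by at most $2r^2$ in $L_1$. Both errors are $o(r)$.

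Apply (2) to a random entry $\xi$ of $b/\sqrt r$. The linear terms cancel between the two signs, and $l(\mathrm E\xi)^2\le1/m$. Hence $q(\beta)/r\Rightarrow J_1^2-[J]_1$, where $J$ corresponds to the symmetrization of $K$. By hypothesis this limit has the law of $\sigma^2(Z_0^2-1)$, so it is bounded below.

Suppose that some $x\neq0$ lies in the support of $K$. For large $k$, there is positive probability that $J$ has exactly $k$ jumps within $1/k$ of each of $x$ and $-x$. The rest of $J_1$ is independent of these jumps and has variance at most one. So with positive probability $|J_1|\le4$ and $[J]_1\ge kx^2$, contradicting the lower bound. Thus $K=\sigma_0^2\delta_0$, and comparing the two limits gives $\sigma_0^2=\sigma^2$. $\square$

Return now to iid effects, and define
$$h^2_*=\|\beta\|^2+\frac1m(se+PZ)^TA(se+PZ).$$
This variable involves the effects only through $\sum\beta_j$ and $\sum\beta_j^2$. Put
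$$L(r)=m\mathrm E[\beta_1^2\min(1,|\beta_1|/\sqrt r)],\qquad L=L(1),\qquad V=m\mathrm E\min\{1,m^2(\beta_1^2-\beta_2^2)^2\}.$$
Lindeberg's condition is $L\to0$. It is implied by the source's condition on the effects, since $L^2\le m\mathrm E\beta_1^4$.

**Theorem 2.** *Let the effects be iid with mean zero and variance $1/m$.*

1. *For every correlation matrix, $d_W(h^2_{pop},h^2_*)\le C\rho L(\rho)^{1/3}\le C\rho^{5/6}(m\mathrm E\beta_1^4)^{1/6}$.*
2. *For every correlation matrix,*
$$d_K(h^2_{pop},h^2_*)\le C\Big(L^2+\frac1{V+\|A\|_F^2}\Big)^{1/52}.$$
3. *$\sup_\Sigma d_K(h^2_{pop},h^2_*)\to0$ iff $L\to0$ and $V\to\infty$.*

Part 2 needs an anti-concentration bound.

**Lemma 2.** *For $\epsilon>0$, $\;Q(h^2_*,\epsilon\rho)\le C(\epsilon^{1/3}+L^{1/2})$.*

*Proof.* Assume $\epsilon\le1$. Split the effects into two nearly equal halves with sums $s_1,s_2$. By (F3), each $S\in\{s,s_1,s_2\}$ has $Q(S,u)\le C(u+L)$. Hence, for every $x$,
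$$\mathrm E\min(1,\epsilon/|S-x|)=\int_0^1\mathrm P(|S-x|<\epsilon/t)\,dt\le C(\epsilon^{2/3}+L). \tag{5}$$
Let $\hat A=A/\|A\|_F$, $\alpha=e^T\hat Ae$, $w=P\hat Ae$ and $M=P\hat AP$. Then
$$h^2_*=\|\beta\|^2+\rho\{\alpha s^2+2s\,w^TZ+Z^TMZ\},\qquad\alpha^2+2\|w\|^2+\|M\|_F^2=1 .$$

If $\alpha^2\le1/2$, the term in braces has variance at least $\min(1,s^2)$ given $\beta$. The claim follows from (F2), Jensen's inequality and (5).

If $\alpha^2>1/2$, condition on $Z$ and decouple as in Costello et al. (2006). Resample the first half of the effects, and call its new sum $s_1'$. By Jensen's inequality, the squared probability that $h^2_*$ lies in an interval is at most the probability that both versions do.

The versions differ by $2\rho\alpha(s_1-s_1')s_2$ plus a term free of the second half. For an interval of length $\epsilon\rho$, this confines $s_2$ to an interval of length $C\epsilon/|s_1-s_1'|$. By the bound on $Q(s_2,\cdot)$ and (5), that event has probability at most $C(\epsilon^{2/3}+L)$. $\square$

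*Proof of Part 1.* Let $b$ be the sorted effects and $B^2=1+N(b)^2$, so that $\mathrm EB^2=3$. Given $b$, Theorem 1 applied to $b/B$ yields
$$d_W(h^2_{pop},h^2_\circ)\le C\rho B^{4/3}\Lambda(\rho)^{1/3}.$$
By Hölder's inequality, the expectation of this bound is at most $C\rho L(\rho)^{1/3}$.

By Lemma 1, passing from $h^2_\circ$ to $h^2_*$ costs at most
$$C\rho\,\mathrm E\big[B\,\big|\|P\beta\|-1\big|\big]\le C\rho\,\big(\mathrm E\big|\|\beta\|^2-1\big|+1/m\big)^{1/2}.$$
Truncation at $a=L^{1/3}$ gives
$$\mathrm E\big|\|\beta\|^2-1\big|\le2L/a+(aL)^{1/2}=3L^{2/3}. \tag{6}$$
The event $\beta_1^2>1/(2m)$ carries at least half of the variance, so $1/m\le8L^2$. The cost is therefore at most $C\rho L^{1/3}\le C\rho L(\rho)^{1/3}$. Finally, $L(\rho)\le(m\mathrm E\beta_1^4/\rho)^{1/2}$ by the Cauchy–Schwarz inequality.

*Proof of Part 2.* We prove two bounds and show that one of them always suffices. Part 1, Lemma 2 and (1) with $\eta=\rho L(\rho)^{1/4}$ give
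$$d_K(h^2_{pop},h^2_*)\le CL(\rho)^{1/12}. \tag{7}$$

Next let $H=m\mathrm E\min\{1,(\beta_1^2-\beta_2^2)^2/\rho^2\}$. By Lemma 1, both $h^2_{pop}$ and $h^2_*$ are within $C\rho$ of $\|\beta\|^2$ in $L_1$. By (F1), $Q(\|\beta\|^2,t\rho)\le CtH^{-1/2}$ for $t\ge1$. So (1) with $\eta=\rho H^{1/4}$ gives, for $H\geq 1$,
$$d_K(h^2_{pop},h^2_*)\le CH^{-1/4}. \tag{8}$$

To link these bounds, let $x=\min(1,|\beta_1|/\sqrt\rho)$. Since $\mathrm P(\beta_2^2\le2/m)\ge1/2$, we have $m\mathrm E[x^4;\beta_1^2>4/m]\le8H$. Split $L(\rho)=m\mathrm E\beta_1^2x$ over $\{|\beta_1|>1\}$, $\{\beta_1^2\le4/m\}$ and the remaining event. On the last one apply Hölder's inequality to $\beta_1^2x=(|\beta_1|^3)^{1/2}(\beta_1^2)^{1/4}(x^4)^{1/4}$. This gives
$$L(\rho)\le L+2(m\rho)^{-1/2}+2L^{1/2}H^{1/4}. \tag{9}$$

Put $\theta=L^2+(V+m^2\rho^2)^{-1}$; we may assume $\theta\le1/4$. If $H\ge\theta^{-1/13}$, use (8). Otherwise, since $V\le\max(1,m^2\rho^2)H$,
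$$\theta^{-1}\le V+m^2\rho^2\le2\max(1,m^2\rho^2)\,\theta^{-1/13}.$$
Thus $m^2\rho^2\ge\theta^{-12/13}/2$. Now (9) gives $L(\rho)\le C\theta^{3/13}$, and (7) finishes the proof.

*Proof of Part 3.* Sufficiency follows from Part 2. Suppose now that the supremum tends to zero.

Take $\Sigma_{jk}=(-1)^{j+k}$. Then $h^2_{pop}\ge0$, while $h^2_*$ is distributed as $\|\beta\|^2-1+Z_0^2+o_P(1)$. Hence $\mathrm P(\|\beta\|^2<1-\epsilon)\to0$ for all $\epsilon>0$. Since $\mathrm E\|\beta\|^2=1$, we get $\|\beta\|^2\to1$ in $L_1$. By (2), every vague limit $K$ of $mx^2\mathrm P(\beta_1\in dx)$ has $[J]_1=1$, so $K=\delta_0$. This is $L\to0$.

Suppose next that $V$ is bounded along a subsequence. Put $\xi_j=\sqrt m\beta_j$ and $T=\sum_{j\ge3}\xi_j^2$. Symmetrize $T$ with an independent copy. With probability bounded away from zero, all the symmetrized summands lie in $[-1,1]$. Given this event, their sum is centered and has bounded variance.

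So along a further subsequence, some shift of $T$ converges vaguely to a nonzero measure $\nu$. We may also assume $(\xi_1,\xi_2)\Rightarrow(\xi,\xi')$, where $|\xi|=|\xi'|$ is constant because $V/m\to0$.

Take $\Sigma_{12}=\Sigma_{21}=1$ and all other off-diagonal entries zero. Then
$$mh^2_{pop}=T+\xi_1^2+\xi_2^2+2\xi_1\xi_2,\qquad mh^2_*=T+\xi_1^2+\xi_2^2+2Z_1Z_2+o_P(1).$$
Therefore $\nu$ has the same convolution with the laws of $2\xi\xi'$ and $2Z_1Z_2$. Since $\hat\nu\ne0$ near zero, their characteristic functions agree there, and so do their moments. This is impossible because $|\xi\xi'|$ is constant. $\square$

The condition $V\to\infty$ excludes only effects of essentially constant magnitude. It holds whenever $\sqrt m\beta_1$ has a fixed law with nonconstant modulus.

It also holds for the sparse mixture in which $\beta_j\sim N(0,1/k)$ with probability $k/m$, and $\beta_j=0$ otherwise, provided $k\to\infty$. In this mixture take $k=o(m)$ and a single block of about $m/k$ identical predictors. Both conditions of the source hold. Yet $q(\beta)=0$ with probability bounded away from zero, so the usual invariance principle fails for $q(\beta)$. Inequality (9) shows that the fluctuations of $\|\beta\|^2$ must then hide this failure.

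## 4 Limit laws of the population FVE

Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $u_i$. For a scale $\delta=\delta_m>0$, put
$$\kappa=m\mathrm E[\beta_1\min(1,\beta_1^2/\delta)],\qquad\zeta_j=\frac{\beta_j^2}\delta-\kappa\beta_j,\qquad\mu_i=\frac{\lambda_i-1}{m\delta},\qquad g_i=\kappa\,u_i^Te .$$
Define a sum of $2m$ independent variables,
$$T_m=\sum_j\zeta_j+\sum_i(\mu_iZ_i^2+g_iZ_i).$$
With $\zeta^c=\zeta_1-\mathrm E[\zeta_1;|\zeta_1|<1]$, define the finite measure
$$G_m(dx)=\frac{mx^2\mathrm P(\zeta^c\in dx)+\sum_i\{2\mu_i^2\mathrm P(\mu_i\chi_4^2\in dx)+g_i^2\mathrm P(\mu_i\chi^2_6\in dx)\}}{1+x^2}.$$
The Khinchine measure of an infinitely divisible law with Gaussian variance $\sigma^2$ and Lévy measure $\nu$ is $\sigma^2\delta_0+x^2(1+x^2)^{-1}\nu(dx)$.

**Theorem 3.** *Let the effects be iid with mean zero and variance $1/m$.*

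1. *Over all sequences of effect laws and correlation matrices, the subsequential limits of $h^2_{pop}$ are exactly the laws of*
$$\Big\|\int_0^1v\,dJ\Big\|^2+\int_0^1(1-\|v\|^2)\,d[J]. \tag{10}$$
*Here $J$ is a centered Lévy process with $\mathrm{Var}J_1\le1$, and $v$ is a measurable map from $[0,1]$ to the unit ball of $\ell_2$.*
2. *Assume $L\to0$ and $m\delta\to\infty$. For any constants $c_m$, the variable $h^2_{pop}/\delta-c_m$ converges in law iff $T_m-c_m$ does, and the limits agree. Such constants exist iff $G_m$ converges weakly to a finite measure. The limit law is then infinitely divisible with Khinchine measure $\lim G_m$.*
3. *A limit in Part 2 has no negative jumps. It is normal or constant iff $\max_j\beta_j^2=o_P(\delta)$ and $\lambda_1=o(m\delta)$. If $\delta\to0$, every infinitely divisible law without negative jumps occurs, even under the two conditions of the source.*

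*Proof of Part 1.* The vectors $v_j=(\sqrt{\lambda_i}u_{ij})_i\in\ell_2$ have Gram matrix $\Sigma$. The unit ball is compact under coordinatewise convergence. So along a subsequence their empirical measures converge to the law of $v(U)$, for some $v$ and a uniform $U$. We may also assume $mx^2\mathrm P(\beta_1\in dx)\to K$ vaguely.

Let a superscript $(k)$ retain the first $k$ coordinates, and set
$$H_{m,k}=\Big\|\sum_j\beta_jv_j^{(k)}\Big\|^2+\sum_j\beta_j^2(1-\|v_j^{(k)}\|^2).$$
By (2), the joint characteristic function of the two sums converges to
$$\exp\int_0^1\Psi\big(\langle u,v^{(k)}(t)\rangle,\ w(1-\|v^{(k)}(t)\|^2)\big)\,dt .$$
Thus $H_{m,k}$ converges in law to (10) with $v^{(k)}$ in place of $v$. That variable tends to (10) in $L_1$ as $k\to\infty$. The difference $h^2_{pop}-H_{m,k}$ is an off-diagonal quadratic form, and
$$\mathrm E(h^2_{pop}-H_{m,k})^2\le2m^{-2}\sum_{i>k}\lambda_i^2\le2/k .$$
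Hence $h^2_{pop}$ converges to (10).

Conversely, let $J$ and $v$ be given. Let $v_j$ be the average of $v$ over $((j-1)/m,j/m]$, and put $\Sigma_{jl}=\langle v_j,v_l\rangle$ for $j\ne l$. Let $\beta_j$ be the increment of $J$ over that interval plus an independent symmetric variable. This variable supplies the missing variance and is nonzero with probability at most $m^{-2}$. The same argument applies, with the last bound replaced by $2(\int\|v-v^{(k)}\|^2)^2$.

*Proof of Part 2.* We may replace $h^2_{pop}$ by $h^2_*$. Along subsequences with $m\rho\to\infty$, this follows from Theorem 2. Along those with $m\rho$ bounded, both variables equal $\|\beta\|^2+o_P(\delta)$.

Call a sequence shift-tight if it is tight after subtracting constants. If $h^2_*/\delta$ or $T_m$ is shift-tight, then
$$\rho=O(\delta)\quad\text{and}\quad\|\beta\|^2/\delta\text{ is shift-tight}. \tag{11}$$
For $h^2_*$, use Lemma 2 and $\mathrm E|h^2_*-\|\beta\|^2|\le C\rho$. For $T_m$, both of its independent sums are shift-tight. So (F2) bounds the variance $2\rho^2/\delta^2+\kappa^2$ of the second, and the first is $S:=\|\beta\|^2/\delta-\kappa s$. We may therefore assume (11).

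Let $\tau=\min(1,\beta_1^2/\delta)$. By (F1) and (11), $m\mathrm{Var}\,\tau=O(1)$. Hence $\kappa=m\mathrm{Cov}(\beta_1,\tau)=O(1)$. Since $\mathrm E\tau\le1/(m\delta)\to0$, we also have $m\mathrm P(\beta_1^2>\delta)=O(1)$.

We claim that $S$ and $s$ are asymptotically independent. Put $\zeta_0=\tau-\mathrm E\tau-\kappa\beta_1$, so that $m\mathrm E\zeta_0^2=O(1)$ and $\mathrm E\zeta_0\beta_1=0$. For fixed $t,u$, write
$$e^{it(\zeta_1-\mathrm E\tau)}=1+it\zeta_0+r_1,\qquad e^{iu\beta_1}=1+iu\beta_1+r_2 .$$
Here $|r_1|\le C_t\{\min(|\zeta_0|,\zeta_0^2)+1\{\beta_1^2>\delta\}\}$. Thus $m\mathrm E|r_1|$ and $m\mathrm E|r_1|^2$ are bounded, while $m\mathrm E|r_2|^2=O(L)$. For every $\epsilon>0$,
$$m\mathrm E|r_1\beta_1|\le O(\epsilon)+O\big((m\mathrm E[\beta_1^2;|\beta_1|>\epsilon])^{1/2}\big),$$
so $m\mathrm E|r_1\beta_1|\to0$. It follows that
$$|\mathrm Ee^{itS+ius}-\mathrm Ee^{itS}\,\mathrm Ee^{ius}|\le m\,|\mathrm Ee^{it\zeta_1+iu\beta_1}-\mathrm Ee^{it\zeta_1}\mathrm Ee^{iu\beta_1}|\to0 .$$

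Now $h^2_*/\delta=S+f_m(s,Z)$, where $f_m(x,Z)=\kappa x+q(xe+PZ)/(m\delta)$. By (11), the functions $x\mapsto\mathrm Ee^{itf_m(x,Z)}$ are bounded and equicontinuous on compact sets. Also $s\Rightarrow Z_0$. Passing to convergent subsequences, we obtain
$$\mathrm Ee^{ith^2_*/\delta}-\mathrm Ee^{itS}\,\mathrm Ee^{itf_m(Z_0,Z)}\to0 .$$
The vector $Z_0e+PZ$ is standard normal, so the product is $\mathrm Ee^{itT_m}$. This proves the first assertion.

Differentiation gives
$$-\frac{d^2}{dt^2}\log\mathrm Ee^{it(\mu Z_0^2+gZ_0)}=\frac{2\mu^2}{(1-2it\mu)^2}+\frac{g^2}{(1-2it\mu)^3}.$$
By Kolmogorov's representation, the second sum in $T_m$ is therefore infinitely divisible. Its Khinchine measure is the part of $G_m$ indexed by $i$.

The $\zeta_j$ form an infinitesimal array, because $|\kappa|\le\delta^{-1/2}$ implies $\mathrm E|\zeta_1|\to0$. Two classical theorems now finish the proof (Gnedenko and Kolmogorov, 1954, §§24 and 19).

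- The shifted sum of such an array has the same limits as its accompanying infinitely divisible law. Here that law has the remaining part of $G_m$ as its Khinchine measure.
- Infinitely divisible laws converge after shifting iff their Khinchine measures converge weakly.

The first theorem is applied along subsequences on which both independent parts converge after shifting.

*Proof of Part 3.* By (11), $\sum(2\mu_i^2+g_i^2)$ is bounded. Also $\mu_i\ge-1/(m\delta)\to0$, and $m\mathrm P(|\kappa\beta_1|>\epsilon)\to0$ for all $\epsilon>0$. Hence $G_m((-\infty,-\epsilon))\to0$.

For the same reasons, $G_m(|x|>\epsilon)\to0$ for all $\epsilon$ iff $\mu_1\to0$ and $m\mathrm P(\beta_1^2>\epsilon\delta)\to0$ for all $\epsilon$. This is the stated criterion for normality.

Finally, let $\nu$ be a finite measure on $(0,\infty)$ with bounded support. Let $C_j$ be iid compound Poisson variables with Lévy measure $\nu/m$. Take $\Sigma=I$ and, for large $m$, symmetric effects with
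$$\beta_j^2=1/m+\delta(C_j-\mathrm EC_j)\ge0 .$$
Then $m\mathrm E\beta_1^4\to0$, and $(h^2_{pop}-1)/\delta$ is centered compound Poisson with Lévy measure $\nu$. Shifts of these laws are dense among infinitely divisible laws without negative jumps. Let $\nu$ vary sufficiently slowly with $m$. $\square$

In Part 1, standard Brownian motion with $v=0$ gives the constant limit of the source's theorem. If $L\to0$ and $V\to\infty$, the restriction $m\delta\to\infty$ in Part 2 loses nothing. Indeed, convergence would imply (11) by Theorem 2 and Lemma 2, and (F1) rules this out along any subsequence with $m\delta$ bounded.

For the sparse mixture of Section 3, $\kappa=0$ and the variance of $h^2_{pop}$ is $\delta^2=3/k-1/m+2\rho^2$. So, however slowly $k\to\infty$,
$$(h^2_{pop}-1)/\delta\Rightarrow N(0,1)\quad\text{iff}\quad\lambda_1/m=o(k^{-1/2}+\rho).$$

For skewed effects, $\kappa$ cannot be omitted. Let $\xi=\sqrt m\beta_1$ have a fixed law with four moments, and let all off-diagonal correlations equal $m^{-1/2}$. Both conditions of the source hold, and
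$$\sqrt m(h^2_{pop}-1)\Rightarrow Z_1^2-1+(\mathrm E\xi^3)Z_1+\{\mathrm E\xi^4-1-(\mathrm E\xi^3)^2\}^{1/2}Z_2 .$$

## 5 The sample FVE

The last theorem accounts for standardization in the sample and needs no relation between $n$ and $m$.

**Theorem 4.** *Let the effects be iid with mean zero and variance $1/m$. Assume $L\to0$, $\rho\to0$, $n\to\infty$ and $\sup_{m,j}\mathrm Ex_{1j}^8<\infty$. Put $\omega=\mathrm E(\|\vec x_1\|^2/m)^2$. Then*
$$\sup_t\Big|\mathrm P\Big(\sqrt{\tfrac n{2\omega}}\,(h^2_{sample}-h^2_{pop})\le t\ \Big|\ \beta\Big)-\Phi(t)\Big|\to0\quad\text{in probability}.$$

*Proof.* Constants may depend on the eighth-moment bound. Let $S_{jk}=n^{-1}\sum_ix_{ij}x_{ik}-\bar x_j\bar x_k$. By (F4), $\|S_{jk}-\Sigma_{jk}\|_{L_4}\le Cn^{-1/2}$ and $\|\bar x_j\bar x_k\|_{L_2}\le C/n$. Moreover,
$$|R_{jk}-S_{jk}|=|R_{jk}|\,\big|1-\sqrt{S_{jj}S_{kk}}\big|\le|R_{jk}|(|S_{jj}-1|+|S_{kk}-1|).$$
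Since $|R_{jk}|\le1$, it follows that
$$n\mathrm E(R_{jk}-S_{jk})^2\le C\|R_{jk}\|_{L_2}\le C(|\Sigma_{jk}|+n^{-1/2}).$$

Put $U_i=\sum_{j\ne k}x_{ij}x_{ik}\beta_j\beta_k$, so that $\mathrm E(U_i|\beta)=q(\beta)$. A symmetric zero-diagonal matrix $D$ independent of $\beta$ satisfies $\mathrm E(\beta^TD\beta)^2=2\mathrm E\|D\|_F^2/m^2$. Therefore
$$n\,\mathrm E\Big(h^2_{sample}-h^2_{pop}-\frac1n\sum_i\{U_i-q(\beta)\}\Big)^2\le C(\rho+n^{-1/2})\to0. \tag{12}$$

The conditional law of $U_1$ is found by the two-copy argument of Diaconis and Freedman (1984). The variables $\|\vec x_i\|^2/m$ have bounded fourth moments. Along a subsequence they converge in law to iid variables $W_i$, and $\omega\to\mathrm EW_1^2\ge1$. Also,
$$\mathrm E(\vec x_1\vec x_2^T/m)^2=\rho^2+1/m\to0,\qquad\sum_j\mathrm E[x_{ij}^2\beta_j^2\min(1,|x_{ij}\beta_j|)]\le CL\to0 .$$
Given $\vec x_1,\vec x_2$, apply Lindeberg's theorem to $(\vec x_1\beta,\vec x_2\beta)$, and truncate $\sum_jx_{ij}^2\beta_j^2$ as in (6). This gives
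$$(U_1,U_2)\Rightarrow\big(W_1(Z_1^2-1),\,W_2(Z_2^2-1)\big).$$

Since $\mathrm EU_1^2=2\omega+O(1/m)$ converges to the second moment of the limit, $U_1^2$ is uniformly integrable. For bounded continuous $\psi$,
$$\mathrm{Var}\,\mathrm E(\psi(U_1)|\beta)=\mathrm{Cov}(\psi(U_1),\psi(U_2))\to0 .$$
Hence, in $L_1$,
$$\mathrm E(U_1^2|\beta)-2\omega\to0,\qquad\mathrm E(U_1^2;|U_1|>\epsilon\sqrt n\,|\,\beta)\to0\quad(\epsilon>0).$$
Also $q(\beta)\to0$ in $L_2$. Given $\beta$, the $U_i$ are iid, so Lindeberg's theorem and (12) prove the claim along the subsequence. Every subsequence contains such a subsequence. $\square$

Under these assumptions, the sample and population FVE differ by a normal error of order $n^{-1/2}$. That error is asymptotically independent of $h^2_{pop}-h^2$, whose limits are described in Theorem 3.
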